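# Sharp Worst-Case Ratios of Simplicial and Double-Simplicial Bounds for Concave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many cones are saved when the simplicial bound of a conical algorithm is replaced by the double-simplicial bound. The objective is $-\|x\|$, the worst case is taken over all polytopes of $\mathbb R^n$ with the origin in their interior, and the partition, the hyperplanes and the second cones are chosen optimally. For fixed $m\ge1$ and a budget of $k$ cones with $(n+1)^m\le k=o(n^{m+1})$, the ratio of the bound to the optimal value is asymptotic to $n/\sqrt m$ for simplicial bounds and to $n/\sqrt{m+1}$ for double-simplicial bounds. Thus the ratio improves in steps, and the second simplex is worth a factor of order $n$ in the number of cones. For superpolynomial but subexponential $k$, both ratios are asymptotic to $n\sqrt{\log(n/\log k)/\log k}$. The main tool is a dimension-free theorem on balls of small codimension in the cells of an affine partition.

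**Keywords:** Concave Minimization, Conical Algorithm, Lower Bound, Worst-Case Ratio, Affine Partition.

## 1 Introduction

The problem studied here is

$$(CP)\qquad \min\{f(x)\mid x\in P\},\qquad f(x)=-\|x\|,$$

where $\|\cdot\|$ is the Euclidean norm and $P\subset\mathbb R^n$ is a polytope with the origin in its interior. It is a basic case of concave minimization, and the quality of a bound for it is naturally measured by a ratio.

Conical methods go back to Tuy [15]. They split the space into cones $K$ with a common apex and bound $f$ on each set $K\cap P$. Thoai and Tuy [14] enclose $K\cap P$ in one simplex. Hansen, Jaumard, Meyer and Tuy [5] optimize this simplicial bound and introduce the double-simplicial bound, which uses a second cone and two simplices. In their experiments, in dimension 7, the second simplex saves about three quarters of the iterations. Convergence of conical methods is well studied (see, e.g., [5, 7, 11]), but we know of no result that measures this saving, or that determines the accuracy attainable with a given number of cones in high dimension.

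The closest results belong to convex geometry. A simplex that contains the unit ball has a vertex of norm at least $n$ (Euler's inequality, see Klamkin and Tsintsifas [10]). Kadets [8] showed that if $k$ convex bodies cover the unit ball, one of them contains a ball of radius $1/k$. Akopyan and Karasev [1] extended this to hierarchical affine partitions of any convex body, a class that includes conical partitions. In Hilbert space, for balls of finite codimension, Kania and Maślany [9] showed that the optimal radius is $1/\sqrt k$, following work of Raja [13]. A conical partition has more than $n$ cells, and for so many cells these radii are far too small to explain the behavior of the bounds.

Our aim is to find the asymptotic worst-case ratio of both bounds of [5] as a function of the number of cones. For polynomially many cones, the answer is a staircase. Going from $(n+1)^m$ cones to any $o(n^{m+1})$ cones gains nothing asymptotically, and the best double-simplicial bound is exactly one step ahead of the best simplicial bound. These statements concern polytopes with arbitrarily many facets, and the second cone is chosen optimally.

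The proof rests on a geometric result. Every hierarchical affine partition with $k$ cells has a cell containing a ball of radius $1-\varepsilon$, centered within distance $\sqrt m$ of the origin, whose codimension is $O_{m,\varepsilon}(k^{1/(m+1)})$.

Section 2 gives the definitions and the main theorem. Section 3, the core of the paper, finds large balls in the cells of a partition. Section 4 derives the estimates of the ratios and constructs partitions that attain them. Section 5 treats simplices that do not come from a partition, and Section 6 concludes.

## 2 Worst-case ratios

We write $B$ for the closed unit ball and $R(X)=\max_{x\in X}\|x\|$ for the *radius* of a compact set $X$. The optimal value of $(CP)$ is $-R(P)$. Logarithms are natural, and $a\sim b$ means $a/b\to1$ as $n\to\infty$.

### 2.1 Definitions and properties

Affine functions $\ell_1,\dots,\ell_k$ define an *affine partition* of $\mathbb R^n$, with cells $\{x\mid \ell_i(x)=\max_j\ell_j(x)\}$. A *hierarchical affine partition* [1] is obtained from the single cell $\mathbb R^n$ by repeatedly replacing a cell with its intersections with the cells of an affine partition.

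A *conical partition* is a hierarchical affine partition whose cells are cones with a common apex $O\in\operatorname{int}P$, each with exactly $n$ linearly independent edges. The conical algorithm, started from an interior point, produces such partitions:

- The $n+1$ initial cones have edges $u^0,\dots,u^n$, which may be scaled to have sum zero. Write $x-O=\sum\mu_i(x)u^i$ with $\sum\mu_i(x)=0$. The cone that omits $u^i$ is the set where $\mu_i$ is smallest.
- Let $K$ have edges $u^1,\dots,u^n$ and coordinates $\mu_1,\dots,\mu_n$. When $K$ is subdivided along $\sum v_iu^i$, its sons are the parts of $K$ where $\mu_i/v_i$ is smallest among the indices with $v_i>0$. Bisections and $\omega$-subdivisions are special cases.

We recall the two bounds of [5] for a cone $K$. Let $H$ be a hyperplane with closed halfspaces $H^-$ and $H^+$, where $O\in H^-\setminus H$.

- If $S=K\cap H^-$ is a simplex containing $K\cap P$, then $-R(S)$ is a *simplicial bound*.
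- Let $K'\supseteq K\cap P$ be a second cone with $n$ linearly independent edges and apex $z'\in H^+\setminus H$, such that $K\cap K'$ is bounded. If $S=K\cap H^-$ and $S'=K'\cap H^+$ are simplices, then $-R(S\cup S')$ is a *double-simplicial bound*.

As in [5], simplicial bounds are counted among the double-simplicial bounds. Unbounded simplices give the value $-\infty$ and may be ignored.

A conical partition with a bound for each cone gives the bound $-R$ for $(CP)$, where $R$ is the largest radius of the simplices used. For $k\ge n+1$, set

$$\rho_S(n,k)=\sup_P\ \inf\ \frac{R}{R(P)},$$

where the infimum runs over all conical partitions with at most $k$ cones and all simplicial bounds. Define $\rho_D(n,k)$ in the same way with double-simplicial bounds. Clearly $\rho_D\le\rho_S$. In an algorithm, $k$ counts all the cones of the current partition, including those already fathomed.

Cutting each cone by its hyperplane shows the following.

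> $(*)$ Double-simplicial bounds on $k$ cones yield a hierarchical affine partition with at most $2k$ cells $C_i$, together with simplices $S_i\supseteq C_i\cap P$ of radius at most $R$.

This remains true when a cone inherits the simplices of an ancestor.

We need Euler's inequality for balls of any dimension.

**Proposition 1** *If a simplex $S$ contains a ball of dimension $d$ and radius $r$, then $R(S)\ge dr$.*

**Proof:** Let the ball be $z+r(B\cap E)$, with $E$ a subspace of dimension $d\ge1$. Let $v_i$ be the vertices of $S$ and $\beta_i$ the barycentric coordinates. For $y\in E$, write $\beta_i(z+y)=\beta_i(z)+\langle a_i,y\rangle$ with $a_i\in E$. Since $\beta_i\ge0$ on the ball, $\beta_i(z)\ge r\|a_i\|$, and therefore $\sum\|a_i\|\le1/r$. Moreover $y=\sum\langle a_i,y\rangle v_i$ for all $y\in E$. Taking the trace on $E$ gives $d=\sum\langle a_i,v_i\rangle\le R(S)/r$. ∎

### 2.2 Main result

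**Theorem 1** *Let $n\to\infty$ and $k=k(n)$.*

*a) If $m\ge1$ is a fixed integer and $(n+1)^m\le k=o(n^{m+1})$, then*

$$\rho_S(n,k)\sim\frac n{\sqrt m},\qquad \rho_D(n,k)\sim\frac n{\sqrt{m+1}}.$$

*b) If $\log k/\log n\to\infty$ and $\log k=o(n)$, then*

$$\rho_S(n,k)\sim\rho_D(n,k)\sim n\sqrt{\frac{\log(n/\log k)}{\log k}}.$$

**Corollary 1** *Fix an integer $m\ge1$ and a number $c$ with $1/\sqrt{m+1}<c<1/\sqrt m$. The least number of cones for which the worst-case ratio is at most $cn$ is $\Theta(n^{m+1})$ with simplicial bounds and $\Theta(n^m)$ with double-simplicial bounds.*

Both statements are proved in Section 4.

## 3 Large balls in the cells of a partition

By Proposition 1, a bound is poor as soon as one cell contains, inside $P$, a large ball of almost full dimension. In this section we produce such balls.

### 3.1 A balancing operator

The next result is a partial form of the radial isotropic position of Barthe [3] and Forster [4]. It balances a family of vectors while changing only $d$ directions of the space.

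**Proposition 2** *Let $G$ be a subspace of $\mathbb R^n$, let $a_1,\dots,a_N\in\mathbb R^n$, and let $d\ge1$ be an integer. There exist a subspace $F\subseteq G$ with $\dim F\le d$ and a symmetric operator $T$ with $0\preceq T\preceq I$, equal to zero on $G^\perp$ and to the identity on $G\cap F^\perp$, such that*

$$\sum_{j:\,Ta_j\ne0}\frac{\langle Ta_j,w\rangle^2}{\|Ta_j\|^2}\le\frac Nd\|w\|^2\qquad\text{for all }w.\tag{1}$$

**Proof:** After projecting the $a_j$ on $G$, we may assume that $G=\mathbb R^n$. We may also assume $N\ge1$. For $\theta>0$, maximize

$$\log\det Q-\frac dN\sum_j\log\big(\theta+\langle Qa_j,a_j\rangle\big)$$

over the symmetric operators with $0\prec Q\preceq I$. The sum is bounded, so a maximizer $Q$ exists. Put

$$T=Q^{1/2},\qquad A=\frac dN\sum_j\frac{(Ta_j)(Ta_j)^{\top}}{\theta+\|Ta_j\|^2}.$$

Then $\operatorname{tr}A\le d$. The derivative of the objective along $T(I+tX)T$ at $t=0$ is $\operatorname{tr}X-\operatorname{tr}AX$. It is nonpositive whenever this path is feasible for small $t>0$.

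The choice $X=-ww^\top$ is feasible and gives $A\preceq I$. The orthogonal projector on the range of $I-Q$ is also feasible. It gives $\operatorname{rank}(I-T)\le\operatorname{tr}A\le d$.

Now let $\theta\to0$ along a sequence for which $T$ converges. The rank inequality passes to the limit. In the inequality $A\preceq I$, all terms are positive semidefinite, and those for which the limit of $Ta_j$ is nonzero converge. This gives (1). Take for $F$ the range of $I-T$. ∎

### 3.2 Polynomially many cells

**Theorem 2** *Let $m\ge0$ be an integer, let $0<\varepsilon<1$, and let $d$ be an integer with*

$$d>4(m+1)^2\varepsilon^{-2}k^{1/(m+1)}.$$

*Every hierarchical affine partition of $\mathbb R^n$ with at most $k$ cells has a cell that contains a ball $z+(1-\varepsilon)(B\cap E)$, where $E$ is a subspace and*

$$z\perp E,\qquad\|z\|^2\le m,\qquad\operatorname{codim}E\le2^{m+1}d.$$

As in Bang's solution of the plank problem [2], the center is an extremal sum of vectors. Here each summand is taken from an ellipsoid determined by the preceding ones. The ellipsoids are built so that no gradient $a_j$ can be correlated with $m+1$ successive summands. We then show that an additional summand could increase the maximum only through such a gradient.

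**Proof:** We may assume $2^{m+1}d<n$, since otherwise $z=0$ and $E=\{0\}$ will do. In Steps 1 to 4 the partition is affine, with functions $\ell_j(x)=\langle a_j,x\rangle+b_j$ and maximum $\varphi=\max_j\ell_j$. Set

$$\delta=\frac\varepsilon{m+1},\qquad\eta=\frac\delta2,\qquad\lambda_p=1-(p-1)\delta\quad(1\le p\le m+1).$$

Then $1-\varepsilon\le\lambda_p\le1$ and $(\eta^2d)^{m+1}>k$.

**Step 1 (admissible sequences).** To each finite sequence $\sigma=(u_1,\dots,u_p)$ of vectors we attach the following objects, by induction on its length.

- A set of indices $J_\sigma$. For the empty sequence it contains all indices, and
$$J_{(\sigma,u)}=\{j\in J_\sigma\mid\langle a_j,u\rangle>\eta\|T_\sigma a_j\|\}.$$
- The subspace $G_\sigma$ of vectors orthogonal to $u_1,\dots,u_p$ and to $F_\tau$ for every proper subsequence $\tau$ of $\sigma$. Subsequences need not be consecutive, and may be empty.
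- A pair $T_\sigma,F_\sigma$ given by Proposition 2 for $G_\sigma$ and the vectors $a_j$, $j\in J_\sigma$.
- The ellipsoid $\mathcal E_\sigma=T_\sigma B$.

By construction,

$$B\cap G_\sigma\cap F_\sigma^\perp\subseteq\mathcal E_\sigma\subseteq B\cap G_\sigma,\qquad\max_{u\in\mathcal E_\sigma}\langle a,u\rangle=\|T_\sigma a\|\quad\text{for all }a.\tag{2}$$

Write $\sigma_q=(u_1,\dots,u_q)$. Call $\sigma$ *admissible* if $u_q\in\mathcal E_{\sigma_{q-1}}$ for every $q$. The terms of an admissible sequence are pairwise orthogonal and lie in $B$.

If $\tau$ is a proper subsequence of $\sigma$, then $G_\sigma\subseteq G_\tau\cap F_\tau^\perp$, so $\mathcal E_\sigma\subseteq\mathcal E_\tau$ by (2). Consequently, *every subsequence of an admissible sequence is admissible.*

**Step 2 (counting).** Let $u=T_\sigma w$ with $w\in B$. Each $j\in J_{(\sigma,u)}$ satisfies $\langle T_\sigma a_j,w\rangle>\eta\|T_\sigma a_j\|$, and in particular $T_\sigma a_j\ne0$. By (1),

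$$|J_{(\sigma,u)}|\le\frac{|J_\sigma|}{\eta^2d}.$$

Hence $J_\sigma=\emptyset$ for every admissible sequence of length $m+1$.

**Step 3 (the last summand is useless).** For $\sigma$ of length at most $m+1$, let $x(\sigma)=\sum_p\lambda_pu_p$. Let $M$ be the supremum of $\varphi(x(\sigma))$ over the admissible sequences of length at most $m$. We claim that

$$\varphi(x(\sigma))\le M\quad\text{for every admissible }\sigma\text{ of length }m+1.\tag{3}$$

Suppose that $\ell_j(x(\sigma))>M$ for some $j$ and some such $\sigma$. Put

$$c_p=\langle a_j,u_p\rangle,\qquad s_p=\|T_{\sigma_{p-1}}a_j\|.$$

We may replace $u_{m+1}$ by a maximizer of $\langle a_j,\cdot\rangle$ on $\mathcal E_{\sigma_m}$, so we assume $c_{m+1}=s_{m+1}$.

Deleting $u_p$ leaves an admissible sequence $\tau$ of length $m$, in which the weight of each later term is larger by $\delta$. Since $\ell_j(x(\sigma))>M\ge\ell_j(x(\tau))$,

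$$\lambda_pc_p>\delta\sum_{q>p}c_q\qquad(1\le p\le m+1).\tag{4}$$

By downward induction, all the $c_p$ are positive. In particular $c_{m+1}>\eta s_{m+1}$.

Next let $p\le m$. Replace the whole tail $u_p,\dots,u_{m+1}$ by one maximizer of $\langle a_j,\cdot\rangle$ on $\mathcal E_{\sigma_{p-1}}$. The new sequence is admissible and has length $p\le m$, so the value of $\ell_j$ at its sum is at most $M$. Using (4), we get

$$\lambda_ps_p<\sum_{q\ge p}\lambda_qc_q\le\lambda_p\Big(c_p+\sum_{q>p}c_q\Big)\le\lambda_p\Big(1+\frac1\delta\Big)c_p\le\frac{\lambda_pc_p}\eta.$$

Thus $c_p>\eta s_p$ for every $p\le m+1$. This means that $j\in J_\sigma$, contrary to Step 2. Claim (3) follows.

**Step 4 (the ball).** Choose admissible sequences $\sigma^\nu$ of length at most $m$ with $\varphi(x(\sigma^\nu))\to M$. By appending zero vectors, we may assume that they have length exactly $m$.

The subspace $G_{\sigma^\nu}\cap F_{\sigma^\nu}^\perp$ has codimension at most $m+2^md\le2^{m+1}d$. Choose in it a subspace $E_\nu$ of codimension exactly $2^{m+1}d$ in $\mathbb R^n$. Then $x(\sigma^\nu)\perp E_\nu$ and $\|x(\sigma^\nu)\|^2\le m$. By (2) and (3), $\varphi\le M$ on $x(\sigma^\nu)+(1-\varepsilon)(B\cap E_\nu)$.

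By compactness, we obtain $z\perp E$ with $\|z\|^2\le m$ and $\operatorname{codim}E=2^{m+1}d$, such that $\varphi(z)=M$ and $\varphi\le M$ on $z+(1-\varepsilon)(B\cap E)$.

Take $i$ with $\ell_i(z)=M$. On this ball the affine function $\ell_i$ attains its maximum at the center, so it is identically $M$. Hence $\ell_i=\varphi$ on the ball, which therefore lies in the $i^{th}$ cell.

**Step 5 (hierarchical partitions).** We use the perturbation of [1, Lemma 3.5]. Represent the partition by a tree in which each node $v$ other than the root carries an affine function $\ell_v$. The cell of the leaf $i$ with path $v_1,v_2,\dots$ is defined by the inequalities $\ell_{v_p}\ge\ell_{v'}$, where $v'$ ranges over the siblings of $v_p$.

For $t>0$, consider the affine partition defined by the functions $\ell_i^t=\sum_pt^p\ell_{v_p}$. Step 4 gives a ball in one of its cells. Let $t\to0$ along a sequence for which the index $i$ of that cell is constant and the balls converge.

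If $j$ is a leaf descending from (or equal to) a sibling $v'$ of $v_p$, then, uniformly on bounded sets,

$$\ell_i^t-\ell_j^t=t^p(\ell_{v_p}-\ell_{v'})+O(t^{p+1}).$$

Hence $\ell_{v_p}\ge\ell_{v'}$ on the limit ball, which lies in the cell of $i$. ∎

### 3.3 Subexponentially many cells

For larger $k$ we use the standard Gaussian measure $\gamma_n$. Let $\psi$ be its density and $\Phi$ the standard normal distribution function. The use of entropy at the barycenter in the next proof is in the spirit of Milman and Pajor [12].

**Proposition 3** *Let $C$ be a closed convex set with $\gamma_n(C)>0$, let $z$ be the barycenter of $\gamma_n$ restricted to $C$, and let $r>0$. There is a subspace $E$, of codimension $t$, such that $z+r(B\cap E)\subseteq C$ and*

$$\tfrac12\|z\|^2+t\,(1-\Phi(r))\le\log\frac1{\gamma_n(C)}.$$

**Proof:** Start with $E_0=\mathbb R^n$. If $z+y\notin C$ for some $y\in r(B\cap E_{j-1})$, choose $w_j$ such that $\langle w_j,x-z\rangle<\langle w_j,y\rangle$ for all $x\in C$. As $z\in C$, the projection $e_j$ of $w_j$ on $E_{j-1}$ is nonzero. Scale $w_j$ so that $\|e_j\|=1$, and set $E_j=E_{j-1}\cap e_j^\perp$. Then

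$$\langle w_j,x-z\rangle\le r\ \text{ on }C,\qquad w_j'=w_j-e_j\in\operatorname{span}(e_1,\dots,e_{j-1}).$$

The process stops after $t\le n$ steps, with $z+r(B\cap E_t)\subseteq C$. The function

$$p(y)=\psi(y)\prod_{j=1}^t\frac{\mathbf 1\{\langle w_j,y\rangle\le r\}}{\Phi(r-\langle w_j',y\rangle)}$$

is a probability density, as one sees by integrating along $E_t$ and then along $e_t,\dots,e_1$.

Let $X$ have density $q=\psi\mathbf 1_C/\gamma_n(C)$, so that $\mathbb EX=z$. By Jensen's inequality,

$$0\ge\mathbb E\log\frac{p(X-z)}{q(X)}=\log\gamma_n(C)+\tfrac12\|z\|^2-\sum_{j=1}^t\mathbb E\log\Phi\big(r-\langle w_j',X-z\rangle\big).$$

Since $\log\Phi$ is concave, each expectation in the sum is at most $\log\Phi(r)\le-(1-\Phi(r))$. ∎

## 4 Determination of the ratios

### 4.1 What no partition can achieve

**Proposition 4** *Let $P\supseteq B$. Let $C_1,\dots,C_k$ be closed convex sets covering $\mathbb R^n$, and let $S_i\supseteq C_i\cap P$ be simplices of radius at most $R$.*

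*a) If the $C_i$ form a hierarchical affine partition, $m\ge0$ is a fixed integer and $k=o(n^{m+1})$, then $R\ge(1-o(1))\,n/\sqrt{m+1}$.*

*b) If, in addition to the assumptions of a), $m\ge1$ and each $S_i$ is the intersection of $C_i$ with a halfspace, then $R\ge(1-o(1))\,n/\sqrt m$.*

*c) If $k\ge2$ and $\log k=o(n)$, then $R\ge(1-o(1))\,n/\sqrt{1+\alpha}$, where $\alpha=\log k/\log(n/\log k)$.*

**Proof:** Fix $0<\varepsilon<1$. In each case we conclude by letting $n\to\infty$ and then $\varepsilon\to0$. In a) and b), Theorem 2 applies with $d=o(n)$.

a) Apply Theorem 2 to the cells $\sqrt{m+1}\,C_i$. As $z\perp E$, the ball obtained lies in $\sqrt{m+1}\,B$. Hence some $C_i\cap B$ contains a ball of dimension $n-o(n)$ and radius $(1-\varepsilon)/\sqrt{m+1}$. Proposition 1 gives the result.

b) Apply Theorem 2 to the cells $\sqrt m\,C_i$. Some $C_i$ contains a ball of dimension $n-o(n)$ and radius $(1-\varepsilon)/\sqrt m$ whose center $z$ lies in $B$. Then $z\in C_i\cap P\subseteq S_i$, so $z$ belongs to the halfspace defining $S_i$. The section of the ball through $z$, parallel to the boundary of that halfspace, is contained in $S_i$. At most one dimension is lost, and Proposition 1 applies again.

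c) Put $L=\log k$, $r=(1-\varepsilon)\sqrt{2\log(n/L)}$ and $\lambda=\sqrt{2L+r^2}$. One of the sets $\lambda C_i$ has Gaussian measure at least $1/k$. Apply Proposition 3 to it.

Since $r\to\infty$, we have $1-\Phi(r)=e^{-(1+o(1))r^2/2}\ge(L/n)^{1-\varepsilon}$ for large $n$. Therefore

$$\|z\|^2\le2L,\qquad t\le n(L/n)^\varepsilon=o(n).$$

The ball $z+r(B\cap E\cap z^\perp)$ lies in $\lambda(C_i\cap B)$. By Proposition 1,

$$R\ge(n-t-1)\frac r\lambda\ge(n-t-1)\frac{1-\varepsilon}{\sqrt{1+\alpha}}.\qquad∎$$

Parts a) and c) also cover the conical algorithm started from a single cone at a vertex of $P$. Its subdivisions still define a hierarchical affine partition, whose cells meet $P$ in the sets $K\cap P$.

### 4.2 Asymptotically optimal partitions

**Proposition 5** *Let $1\le m\le(n+1)/2$ and $P\subseteq B$. There is a conical partition with at most $(n+1)^m$ cones, obtained from $n+1$ initial cones by $m-1$ rounds of subdivision, that admits*

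*a) simplicial bounds with $R\le(n+1)/\sqrt m$;*

*b) double-simplicial bounds with $R\le n/\sqrt{m+1}+5m$.*

**Proof:** Identify $\mathbb R^n$ isometrically with $V=\{x\in\mathbb R^{n+1}\mid\sum x_i=0\}$. Let $\Pi$ be the orthogonal projection on $V$, and take $O=0$. For distinct indices $i_1,\dots,i_p$, let

$$K_{i_1\dots i_p}=\{x\in V\mid x_{i_1}\ge\dots\ge x_{i_p}\ge x_l\text{ for all other }l\}.$$

To simplify the notation, let $(i_1,\dots,i_p)=(1,\dots,p)$ and put $w_s=\Pi(e_1+\dots+e_s)$. Every $x\in V$ satisfies

$$x=\sum_{s<p}(x_s-x_{s+1})\,w_s+\sum_{l>p}(x_p-x_l)(-\Pi e_l).\tag{5}$$

So the edges of $K_{1\dots p}$ are the $w_s$ with $s<p$ and the $-\Pi e_l$ with $l>p$. The $n+1$ cones $K_i$ form an initial partition. Subdividing $K_{1\dots p}$ along $w_p=\sum_{l>p}(-\Pi e_l)$ produces the cones $K_{1\dots p\,l}$. We use the partition with $p=m$.

By symmetry it suffices to treat $K=K_{1\dots m}$. Put $N=n+1-m$ and $X=x_1+\dots+x_m$. The linear form $X$ is positive on $K\setminus\{0\}$. On $K\cap B$ we have

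$$X\le\sqrt m,\qquad x_1-x_m\le2,\qquad x_l\le\frac1{\sqrt{m+1}}\quad(l>m).\tag{6}$$

a) Consider the linear form

$$h(x)=\sum_{s<m}s\,(x_s-x_{s+1})+\sum_{l>m}(x_m-x_l)=2X+(n+1-2m)\,x_m.$$

By (5), $\|x\|\le h(x)$ on $K$. On $K\cap B$, the inequality $x_m\le X/m$ gives $h(x)\le(n+1)X/m\le(n+1)/\sqrt m$. Hence $K\cap\{h\le(n+1)/\sqrt m\}$ is a simplex with the required properties.

b) Let $D=N/\sqrt{m+1}+5m$, and define $n+1$ affine functions on $V$:

$$g_0=X,\qquad g_s=x_s-x_{s+1}\quad(1\le s<m),\qquad g_l=\frac{D-3X-m(x_1-x_m)}N-x_l\quad(l>m).$$

They are nonnegative on $K\cap B$, by (6). Their values determine $x$, and

$$2g_0+m\sum_{1\le s<m}g_s+\sum_{l>m}g_l=D.$$

Thus they are positive multiples of the barycentric coordinates of a simplex $\Sigma\supseteq K\cap B$. At each vertex of $\Sigma$, exactly one of them is nonzero. There are three kinds of vertices.

- If $g_0=D/2$, then $x_1=\dots=x_m=D/(2m)$ and $x_l=-D/(2N)$ for $l>m$. Call this vertex $z'$.
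- If $g_s=D/m$ with $1\le s<m$, then $x_l=0$ for $l>m$. The first $m$ coordinates have sum zero and range $D/m$.
- If $g_l=D$ with $l>m$, then $x_1=\dots=x_m=0$, $x_l=D/N-D$, and the remaining coordinates equal $D/N$.

In each case the norm is at most $D$. Hence $R(\Sigma)\le D$.

Let $K'$ be the cone with apex $z'$ on which all these functions other than $g_0$ are nonnegative. It contains $K\cap P$, and $K\cap K'\subseteq K'\cap\{X\ge0\}=\Sigma$ is bounded.

Take $H=\{X=b\}$ with $b>0$ small. Then $S=K\cap\{X\le b\}$ is a simplex contained in $B$, and $S'=K'\cap\{X\ge b\}$ is a simplex contained in $\Sigma$. This double-simplicial bound has radius at most $D$. ∎

When $m$ is large, a product partition uses fewer cones.

**Proposition 6** *Let $1\le m\le n$ and $P\subseteq B$. There is a conical partition with at most $(n/m+2)^m$ cones that admits simplicial bounds with $R\le n/\sqrt m+\sqrt m$.*

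**Proof:** Split $\mathbb R^n$ into $m$ orthogonal subspaces of dimensions $1\le d_s\le n/m+1$, and write $x=\sum_s x^s$ accordingly. In the $s^{th}$ subspace, let $h_s$ be the gauge of a regular simplex inscribed in the unit sphere. It is the maximum of $d_s+1$ linear forms, and $\|y\|\le h_s(y)\le d_s\|y\|$.

The function $h(x)=\sum_sh_s(x^s)$ is the maximum of $\prod_s(d_s+1)$ linear forms. Their cells are cones with $n$ independent edges. By the Cauchy–Schwarz inequality,

$$\|x\|\le h(x)\le\sqrt m\,(n/m+1)\,\|x\|.$$

Intersect each cone with $\{h\le\sqrt m\,(n/m+1)\}$. ∎

### 4.3 Proofs of Theorem 1 and Corollary 1

To estimate the ratios from below, we take a polytope with $B\subseteq P\subseteq(1+1/n)B$. To estimate them from above, we scale $P$ so that $R(P)=1$.

**Proof of Theorem 1:** In a), the upper estimates are given by Proposition 5. The lower estimate of $\rho_S$ is Proposition 4 b). That of $\rho_D$ follows from $(*)$ and Proposition 4 a).

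In b), let $L=\log k$ and $\alpha=L/\log(n/L)$. Then $\alpha\to\infty$ and $\alpha=o(n)$. Replacing $k$ by $2k$ changes $\alpha$ by a factor $1+o(1)$. So $(*)$ and Proposition 4 c) give $\rho_D\ge(1-o(1))\,n/\sqrt\alpha$.

Conversely, fix $0<\varepsilon<1$ and let $m=\lfloor(1-\varepsilon)\alpha\rfloor$. Since $\log(n/m+2)\sim\log(n/L)$, we have $(n/m+2)^m\le k$ for large $n$. Proposition 6 gives $\rho_S\le(1+o(1))\,n/\sqrt{(1-\varepsilon)\alpha}$. Let $\varepsilon\to0$ and recall that $\rho_D\le\rho_S$. ∎

**Proof of Corollary 1:** By Proposition 5, for large $n$, it suffices to use $(n+1)^{m+1}$ cones with simplicial bounds, or $(n+1)^m$ cones with double-simplicial bounds.

If $o(n^{m+1})$ cones sufficed with simplicial bounds along a sequence of dimensions, Proposition 4 b) would give $c\ge1/\sqrt m$. If $o(n^m)$ cones sufficed with double-simplicial bounds, $(*)$ and Proposition 4 a), applied with $m-1$, would give the same contradiction. ∎

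The polytope used for the lower estimates has exponentially many facets. Proposition 4, however, applies to every $P\supseteq B$. For the cube $[-1,1]^n$, it shows that $o(n^{m+1})$ cones with double-simplicial bounds leave a ratio of at least $(1-o(1))\sqrt{n/(m+1)}$.

## 5 Bounds without subdivision

One may also drop the partition and allow any $k$ simplices whose union contains $P$. Let $\rho_C(n,k)$ be the corresponding worst-case ratio. The next result shows that the staircase is caused by the partition.

**Theorem 3** *For $1\le k\le n$,*

$$\frac{n-k+1}{\sqrt k}\le\rho_C(n,k)\le\frac n{\sqrt k}+\sqrt{2n\log(n+1)}.$$

*In particular, $\rho_C(n,k)\sim n/\sqrt k$ when $k=o(n/\log n)$.*

The first inequality combines Proposition 1 with a finite-dimensional version of the argument for the covering index of Hilbert space [9, 13]. The second uses the Gaussian linearization of Hsu, Kakade and Zhang [6].

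**Proof:** Since polytopes approximate $B$, it suffices to consider coverings of $B$.

Suppose that $S_1,\dots,S_k$ cover $B$ and have radius at most $R$. Let $r>R/(n-k+1)$, $z_0=0$ and $E_0=\mathbb R^n$. At step $j\le k$, the subspace $E_{j-1}$ has dimension $n-j+1$. By Proposition 1, $S_j$ does not contain $z_{j-1}+r(B\cap E_{j-1})$. By separation, there is a unit vector $u\in E_{j-1}$ such that $\langle u,x-z_{j-1}\rangle<r$ on $S_j\cap(z_{j-1}+E_{j-1})$.

Set $z_j=z_{j-1}+ru$ and $E_j=E_{j-1}\cap u^\perp$. The flats $z_j+E_j$ are nested, and the $j^{th}$ one misses $S_j$. So $z_k$ lies in none of the simplices, and $r\sqrt k=\|z_k\|>1$. This proves the first inequality.

For the second, let $y=1+\sqrt{2k\log(n+1)/n}$ and $r=y/\sqrt k$. Take $k$ independent random rotations of a regular simplex centered at $0$, with inradius $r$ and hence radius $nr$. If some $x\in B$ lies in none of them, one can choose a unit facet normal $\theta_j$ of each simplex with $\langle x,\theta_j\rangle>r$. Then $W=\sum_j\theta_j$ satisfies $\|W\|>y\sqrt k$.

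For each of the $(n+1)^k$ choices of facets, the $\theta_j$ are independent and uniform on the sphere. Comparison of moments with the Gaussian gives $\mathbb Ee^{\langle v,\theta_j\rangle}\le e^{\|v\|^2/(2n)}$. With $g$ an independent standard Gaussian vector and $\mu=1-y^{-2}$,

$$\mathbb Ee^{\mu n\|W\|^2/(2k)}=\mathbb Ee^{\sqrt{\mu n/k}\,\langle g,W\rangle}\le\mathbb Ee^{\mu\|g\|^2/2}=y^n.$$

By Markov's inequality and $\log y<y-1$,

$$\Pr\big(\|W\|>y\sqrt k\big)\le e^{-n(y^2-1-2\log y)/2}<e^{-n(y-1)^2/2}=(n+1)^{-k}.$$

Hence the $k$ simplices cover $B$ with positive probability. ∎

Two freely placed simplices therefore reach the ratio $(1+o(1))\,n/\sqrt2$. Two simplices that each cover the part of $P$ on one side of a hyperplane cannot improve asymptotically on $n$, by Proposition 4 a) with $m=0$.

## 6 Conclusions

For the maximization of the Euclidean norm, we have determined the worst-case ratios of the best simplicial and double-simplicial bounds, with their leading constants, in the two ranges of Theorem 1. With polynomially many cones, the second simplex is worth one full round of subdivision. With superpolynomially but subexponentially many cones, it does not change the leading term.

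Theorem 1 also shows that both ratios exceed $\sqrt n$ by an unbounded factor whenever $\log k=o(n)$. By contrast, the smallest axis-parallel box containing $P$ gives a ratio of at most $\sqrt n$ and needs only $2n$ linear programs.

Several questions remain open. We have not determined the ratios inside the transitions, where $k$ is a constant fraction of a power of $n$. Proposition 5 b) uses a second cone built for the purpose. The lower estimates apply to the particular cone proposed in [5, Paragraph 2.4], but we do not claim that this cone achieves the same gain. The exact ratios for polytopes with polynomially many facets are also unknown. Finally, we do not know whether Theorem 2 holds for every covering of $\mathbb R^n$ by $k$ closed convex sets.
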